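# Does Bounded Regret Survive Anonymity? The Exact Worst-Case Price of Full-Support Reward Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang and Kumar (NeurIPS 2024) argued that, in linear problems, a zero Graves-Lai constant gives bounded regret under arbitrary anonymous reward delays. They asked whether linearity can be dropped. We show that it cannot. We construct a class with infinitely many decisions that has zero Graves-Lai constant, bounded likelihood ratios, and uniformly bounded regret without delays. Under known Pareto-type delays of infinite mean, every algorithm suffers regret at least $n/\mathrm{polylog}(n)$ on some model of this class. Such delay laws lie in every total variation ball.

We also determine the cost of anonymity for i.i.d. delays $D$ that have full support and are independent of decisions and outcomes. The worst-case factor by which bounded regret grows is exactly
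$$\Big(P(D=0)\prod_{k\ge0}P(D\le k)\Big)^{-1}.$$
A black-box reduction achieves this factor, and Bernoulli linear contextual bandits with three contexts come arbitrarily close to it. For these delays, bounded regret survives in every class if and only if $\mathbb E[D]<\infty$.

## 1 Introduction

In Decision-Making with Structured Observations (DMSO) [2], each decision produces a reward and an observation, such as a context or a trajectory. Feedback is *anonymous* when rewards arrive late and do not say which round produced them.

Kang and Kumar [1] proposed that the problems which tolerate anonymous feedback are nearly the same as those which admit bounded regret. Their positive result applies to linear problems whose Graves-Lai constant [3] vanishes at every model. They close by asking whether it extends beyond the linear case.

Anonymity separates a reward from its decision, and also from its observation. Repeating a decision helps with the first loss but does not undo the second. We show that the worst-case cost is governed by the probability that a reward never shares its waiting time with another:
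$$u(D):=P(D=0)\prod_{k\ge 0}P(D\le k).\tag{1}$$

Throughout, delays are i.i.d. and independent of decisions and outcomes. Our lower bounds hold even when the delay law is known.

- **The answer to the question is no** (Theorem 4.1). One class with infinitely many decisions has bounded regret without delays, and regret $n/\mathrm{polylog}(n)$ under Pareto-type delays of infinite mean. For a known horizon, this is the largest possible loss up to the power of the logarithm (Proposition 4.5).
- **A finite mean is the dividing line** (Corollary 4.4). A full-support delay law preserves bounded regret in every class exactly when its mean is finite.
- **The exact price of a full-support law is $1/u(D)$** (Theorem 5.1). It is already forced by three-dimensional Bernoulli linear contextual bandits that satisfy the spanning condition used in [1]. It equals $e^{(\pi^2/6+o(1))\tau}$ for geometric delays of mean $\tau$, and $e^{(1/4+o(1))\tau^2}$ for Poisson delays.

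### 1.1 Related work

For labelled rewards, Joulani et al. [6] gave black-box reductions under which delay has an additive cost in stochastic problems. Sharper additive bounds are known for multi-armed bandits [7] and linear bandits [8]. The cost remains additive for stochastic multi-armed bandits with anonymous aggregated feedback, under moment conditions on the delay [9, 10]. Those anonymous problems have no observations.

Known lower bounds for anonymous feedback use adversarial losses. They give a factor $\sqrt d$ when losses are spread over $d$ rounds [11], and regret of order $n^{2/3}$, up to logarithms, against adaptive delays [12]. Han [13] studies reports that keep the arm but omit the round, and obtains linear minimax regret from reward-dependent delays. We know of no earlier exact price of anonymity for DMSO, and no earlier superpolynomial separation from labelled feedback under known, independent delays.

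Several ingredients come from elsewhere. The event behind (1) is a discrete version of the one that lets an eavesdropper trace a message through an empty stop-and-go mix [14]. Hiding a sample among background samples is the privacy blanket idea [15]. Losing the pairing between two coordinates is the broken sample problem (see [16]).

## 2 Preliminaries

### 2.1 Decision-Making with Structured Observations

A model $f$ in a known class $\mathcal F$ assigns to each decision $\pi\in\Pi$ a law $f_\pi$ for a reward in $[0,1]$ and an observation. In round $t$, the learner chooses $\pi_t$, and $(r_t,o_t)\sim f_{\pi_t}$ is drawn. We write $\pi_f$ for the optimal decision and $\Delta_f(\pi)$ for the gap in mean reward.

### 2.2 Regular classes

Following [1, 4], the Graves-Lai constant is
$$\mathcal C(f)=\lim_{n\to\infty}\ \min_{0\le w\le n}\Big\{\sum_\pi w_\pi\Delta_f(\pi):\ \sum_\pi w_\pi D_{\rm KL}(f_\pi\|g_\pi)\ge1\ \text{ whenever }\pi_g\ne\pi_f\Big\}.$$

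**Definition 2.1.** A class is *regular* if:

1. $\mathcal C(f)=0$ for every $f$;
2. $D_{\rm KL}(f_\pi\|g_\pi)>0$ for all $f\neq g$ and all $\pi$;
3. the log-likelihood ratios $\ln(f_\pi/g_\pi)$ are uniformly bounded.

Condition 2 implies the cross-informativeness of [1, Assumption 4.7] for $g\ne f$, with divergences computed from undelayed outcomes as they are there. Condition 3 is [1, Assumption 4.8].

## 3 Main Model: The Price of Anonymity

The delays $d_1,d_2,\dots$ are i.i.d. copies of $D\in\{0,1,2,\dots\}$, independent of everything else. Write $p(k)=P(D=k)$, with $p(k)=0$ for $k<0$. Reward $r_t$ arrives at the end of round $s_t:=t+d_t$. In round $t$, the learner sees $o_t$ and the multiset of arriving rewards.

The law has *full support* if $p(k)>0$ for every $k\ge0$. It is *Pareto-type with index $\beta$* if $(1+k)^{1+\beta}p(k)$ lies between two positive constants for all $k\ge0$.

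Let $\mathrm{Reg}^D_{f,A}(n)=\mathbb E\sum_{t\le n}\Delta_f(\pi_t)$ be the regret of algorithm $A$, and let
$$V_D(\mathcal F)=\inf_A\,\sup_{f\in\mathcal F}\,\sup_n\mathrm{Reg}^D_{f,A}(n).$$
We write $\mathrm{Reg}^0$ and $V_0$ when there is no delay.

**Definition 3.1.** $\mathrm{Price}(D)$ is the supremum of $V_D(\mathcal F)/V_0(\mathcal F)$ over all classes with $0<V_0(\mathcal F)<\infty$.

With labelled rewards, the corresponding price is at most $\min\{1+\mathbb E[D],\,1/p(0)\}$. The learner can repeat each decision until the reward of its first play returns, or until some play has zero delay.

Two distinct rounds *overlap* if the intervals $[t,s_t]$ and $[t',s_{t'}]$ meet. Equivalently, both delays stay nonnegative when the two arrival times are exchanged. A round is *isolated* if it overlaps no other round. This means that $d_t=0$ and every earlier reward arrived before round $t$.

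In a two-sided sequence $(d_t)_{t\in\mathbb Z}$, round $0$ is isolated with probability $u(D)$. When $p(0)>0$, we have $u(D)>0$ if and only if $\sum_kP(D>k)=\mathbb E[D]$ is finite.

## 4 Main Results

### 4.1 Negative Result: $\mathcal C(f)=0$ for all $f$ Does Not Give Delay Robustness

**Theorem 4.1.** *There is an absolute constant $B_0$ for which the following hold.*

*(a) There is a regular class $\mathcal F^\star$ with $V_0(\mathcal F^\star)\le B_0$ that has this property. For every Pareto-type $D$ with index $\beta\in(0,1)$ and every algorithm $A$, some $f\in\mathcal F^\star$ satisfies*
$$\liminf_{n\to\infty}\ \frac{\mathrm{Reg}^D_{f,A}(n)}{n/(\ln n)^{40/(1-\beta)}}>0.$$
*The same rate bounds the minimax regret from below when the horizon is known.*

*(b) For every full-support $D$ with infinite mean, there is a regular class with $V_0\le B_0$ on which every algorithm has unbounded regret for some model.*

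The proof is in Appendix A. Each context carries a hidden phase, and the reward contains a noisy reading of it. A decision guesses the phases of many contexts, and a larger guess pays more if it is accepted. The required accuracy is just below that of correctly attributed readings. Under anonymity, almost every reading could have been exchanged with another, which lowers the attainable accuracy below the threshold. The relevant contexts almost never recur, so averaging does not help.

In [1], an algorithm is called *$\epsilon$-delay robust* if it has sub-polynomial regret on every model whenever the true delay law is within total variation distance $\epsilon$ of the nominal one.

**Corollary 4.2.** *For every nominal delay law and every $\epsilon>0$, the class $\mathcal F^\star$ has no $\epsilon$-delay robust algorithm.*

*Proof.* We may assume $\epsilon<1$. Approximate the nominal law within $\epsilon/2$ by a finitely supported law. Then mix in a Pareto-type law of index $1/2$ with weight $\epsilon/2$. The mixture is Pareto-type, so Theorem 4.1(a) applies. □

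Theorem 4.11 of [1] asserts bounded regret from its Assumptions 4.7 and 4.8 alone. The class $\mathcal F^\star$ shows that this statement needs further hypotheses. Its analysis handles one alternative model at a time, and does not account for rewards being paired with the wrong observations.

### 4.2 Positive Result: A Finite Mean Preserves Bounded Regret

The learner can recognize isolated rounds by counting arrivals.

**Algorithm 1** Wait-for-Isolation

```
Input: an algorithm A for undelayed feedback
Ask A for a decision π
for t = 1, 2, ... do
    Play π; observe o_t and the arriving rewards
    if t−1 rewards arrived before round t and a reward r arrives now then
        Pass (r, o_t) to A and ask for its next decision π
    end if
end for
```

**Theorem 4.3.** *Suppose that $p(0)>0$ and $\mathbb E[D]<\infty$. For every class, model $f$ and horizon $n$, Algorithm 1 has regret at most $\mathrm{Reg}^0_{f,A}(n)/u(D)$. It does not need to know $D$.*

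*Proof.* The test succeeds exactly in the isolated rounds, and then $r=r_t$. These rounds depend only on the delays. Hence, conditionally on all the delays, $A$ performs an ordinary undelayed run.

No reward is outstanding after an isolated round, so the isolated rounds form a renewal process. Round $t$ is isolated with probability $p(0)\prod_{k=0}^{t-2}P(D\le k)$, which tends to $u(D)$. By the elementary renewal theorem, the mean spacing is $1/u(D)$.

Thus each decision of $A$ is played for an independent number of rounds with mean $1/u(D)$. At most $n$ decisions of $A$ are used by round $n$. □

Together with Theorem 4.1(b), this gives a criterion.

**Corollary 4.4.** *Let $D$ have full support. The following are equivalent:*

1. *$\mathbb E[D]<\infty$.*
2. *Whenever a class admits an algorithm with bounded regret on each model without delays, it admits one under anonymous delays $D$.*

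Even with an infinite mean, regret cannot become linear. The next result is proved in Appendix B.

**Proposition 4.5.** *Suppose that $p(0)>0$ and that some algorithm has undelayed regret at most $B$ for all models and horizons. Given $n$ and $p(0)$, there is an algorithm whose regret under $D$ on every model is*
$$O\Big(\frac{B\ln(3/p(0))\,n}{\ln n}+\frac{n^{7/8}}{p(0)}\Big).$$

## 5 The Exact Price of Anonymity in Linear Systems

Fix $\eta,\delta\in(0,1/4)$. The class $\mathcal L_{\eta,\delta}$ has contexts $0,1,2$, with probabilities $1-2\eta,\eta,\eta$. Let $e_0,e_1,e_2$ be the standard basis of $\mathbb R^3$.

- Context $0$ has two arms $a\in\{1,2\}$, with features $e_0+e_a$. The choice of arm is the decision.
- Context $j\in\{1,2\}$ has the single feature $e_j$.
- There are two parameters, $\theta^b=\eta e_0+\delta e_b$ for $b\in\{1,2\}$.

The context is observed. The reward is Bernoulli, and its mean is the inner product of the feature and the parameter. (The noise is therefore sub-Gaussian, though not identically distributed across contexts.)

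Under $\theta^b$, decision $b$ is optimal and the gap is $(1-2\eta)\delta$. The optimal features $e_0+e_b,e_1,e_2$ span $\mathbb R^3$, which is the condition of [5] used in [1]. Both Graves-Lai constants are zero.

**Theorem 5.1.** *For every full-support $D$,*
$$\mathrm{Price}(D)=\sup_{\eta,\delta}\frac{V_D(\mathcal L_{\eta,\delta})}{V_0(\mathcal L_{\eta,\delta})}=\frac1{u(D)},\qquad\text{with }1/0=\infty.$$

The proof is in Appendix C. Without delays, one success in context $b$ identifies the model. With anonymous delays, a success that overlaps a failure from context $0$ could have come from that other round. As $\delta\to0$, such ambiguous successes carry information of order $\delta^2$ per round, whereas isolated successes occur at rate proportional to $u(D)\delta$. The extremal classes thus have rare rewards, with $\delta$ chosen small in terms of $D$.

Since $P(D\le k)\le e^{-P(D>k)}$, the price of a full-support law is at least $e^{\mathbb E[D]}$. The labelled price is at most $1+\mathbb E[D]$. As the mean $\tau$ tends to infinity, taking logarithms in (1) gives the following Riemann sums.

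- For geometric delays, $\ln\mathrm{Price}(D)\sim\tau\int_0^\infty-\ln(1-e^{-x})\,dx=\pi^2\tau/6$.
- For Poisson delays, the Chernoff bound and Stirling's formula give $\ln\mathrm{Price}(D)\sim\tau^2\int_0^1(x\ln x-x+1)\,dx=\tau^2/4$.

## 6 Conclusions

A zero Graves-Lai constant does not make a general DMSO problem robust to anonymous delays. For independent full-support delays, bounded regret always survives exactly when the mean is finite, and its worst-case inflation is $1/u(D)$. In that worst case, nothing is gained by using the rewards whose origin is in doubt.

We have not determined the best power of the logarithm in Theorem 4.1, or the price of laws without full support. Theorem 4.1 also uses infinitely many decisions. For finitely many decisions and an infinite mean, we show an unbounded ratio across classes, not unbounded regret on one fixed class.

## A Proof of Theorem 4.1

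### A.1 The construction

Fix positive numbers $c_1,c_2,\dots$ with $\sum_jc_j\le1$. Put
$$m_j=8^j,\qquad \alpha_j=\sum_{i>j}c_i16^{-i},\qquad\alpha_\infty=0.$$
Let $\mathbb T$ be the complex unit circle with its uniform probability measure.

**Contexts and models.** Let $X$ be the disjoint union of sets $X_j$ of size $2^{m_j}$, for $j\ge1$. A context is drawn by choosing level $j$ with probability $2^{-j}$ and then a uniform element of $X_j$. A model is a map $\theta:X\to\mathbb T$.

**Decisions.** A *guess of level $j$* is a map $a:S\to\mathbb T$ with $S\subset X_j$ and $|S|=m_j$. It is *accepted* if
$$\mathrm{score}(a):=\sum_{x\in S}\mathrm{Re}\big(a(x)\overline{\theta(x)}\big)\ \ge\ \frac{m_j}4-m_j^{2/3}.$$
A *guess of level $\infty$* is a map $a:X\to\mathbb T$, and it is accepted if $a=\theta$. The value $v$ of a level-$j$ guess is $1-\alpha_j$ if it is accepted, and $0$ otherwise.

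**Outcomes.** The observation is a fresh context $x$. Given $x$, draw independently

- $y\in\mathbb T$ with density $\varphi(y\mid\theta(x))=1+\frac12\mathrm{Re}\big(y\overline{\theta(x)}\big)$, and
- $z\sim\mathrm{Bernoulli}((1+2v)/4)$.

The reward is $r=\frac12\big(z+\frac{\arg y}{2\pi}\big)$, with $\arg y\in[0,2\pi)$. It determines $(y,z)$. The gap of a decision is $(1-v)/4$, and the unique optimal decision is $\theta$ itself. Direct integration gives
$$\int y\,\varphi(y\mid\vartheta)\,dy=\frac\vartheta4,\qquad\int\vartheta\,\varphi(y\mid\vartheta)\,d\vartheta=\frac y4,\qquad\int\varphi(y\mid\vartheta)\,d\vartheta=1.\tag{2}$$

**Lemma A.1.** *This class is regular, and $V_0\le B_0$ for an absolute constant $B_0$.*

*Proof.* Under decision $\theta$, the bit $z$ has mean $3/4$ in model $\theta$ and mean $1/4$ in every other model. The divergence is at least $\frac12\ln3>\frac12$. So weight $2$ on the optimal decision is feasible, and $\mathcal C(\theta)=0$. Two distinct models differ at a context of positive probability, which gives condition 2. All likelihood ratios lie in $[1/9,9]$, which gives condition 3.

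Without delays, let $T_j$ be the round in which the $m_j$-th distinct context of level $j$ appears. Since $|X_j|\ge2m_j$, we have $\mathbb E T_j\le2\cdot16^j$. Let $a_j$ assign to each of these contexts the value of $y$ at its first appearance. Always play the available $a_j$ of highest level, or any decision if none is available.

Given the contexts, $\mathrm{score}(a_j)$ is a sum of $m_j$ independent terms in $[-1,1]$, each with mean $1/4$. By Hoeffding's inequality, $a_j$ is rejected with conditional probability at most $\exp(-2^{j-1})$. If $a_j$ is played in round $t$, then $t\le T_i$ for every $i>j$. Therefore
$$4\,\mathrm{Reg}^0(n)\le\mathbb ET_1+\sum_ic_i16^{-i}\,\mathbb ET_i+\sum_je^{-2^{j-1}}\,\mathbb ET_{j+1}.$$
The right side is bounded by an absolute constant. □

### A.2 Exchangeable rounds

Assume from now on that $D$ has full support. For rounds $t\neq t'$, put
$$\rho(t,t')=\frac{p(s_{t'}-t)\,p(s_t-t')}{p(s_t-t)\,p(s_{t'}-t')}.$$
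This ratio is positive exactly when the rounds overlap.

For an integer $R\ge1$, call the rounds *$R$-exchangeable* if $|t-t'|\le R$ and $\rho(t,t')\in[1/R,R]$. In a two-sided delay sequence, let $Z_R$ count the rounds that are $R$-exchangeable with round $0$. Define
$$\iota(R)=\mathbb E\big[(2R)^{-Z_R}\big].$$

**Lemma A.2.** *As $R\to\infty$, $\iota(R)\to u(D)$. If $D$ is Pareto-type with index $\beta\in(0,1)$, then $\iota(R)\le\exp(-\Omega(R^{(1-\beta)/2}))$.*

*Proof.* The events $\{Z_R=0\}$ decrease to the event that round $0$ is isolated. Also $0\le\iota(R)-P(Z_R=0)\le1/(2R)$. This proves the first claim.

For the second, suppose that $1\le k\le h$ and $h\le d_{-k}\le2h$. Then
$$\rho(0,-k)=\frac{p(d_{-k}-k)}{p(d_{-k})}\cdot\frac{p(d_0+k)}{p(d_0)}.$$
There is a constant $C=C(D)\ge1$ such that the first factor lies in $[1/C,\,Ch^2]$ and the second in $[1/(Ch^2),\,C]$, whatever $d_0$ is. With $h=\lfloor\sqrt R/C\rfloor$, every such round $-k$ is counted by $Z_R$. Hence
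$$\iota(R)\le\mathbb E\,2^{-Z_R}\le\Big(1-\tfrac12P(h\le D\le2h)\Big)^h=\exp(-\Omega(h^{1-\beta})).\qquad\square$$

### A.3 Large guesses are rejected

**Lemma A.3.** *Let the $\theta(x)$ be independent and uniform on $\mathbb T$, and let $2^J\ge2^{14}R^4$. For any algorithm, the probability that a guess of level at least $J$ is accepted within $n$ rounds is at most*
$$3\,\big(n\,\iota(R)+2R\big)16^{-J}+n^22^{-m_J}+5Rn\,e^{-2^{J-1}}.\tag{3}$$

*Proof.* Fix the algorithm's random seed. Call a level *high* if it is at least $J$.

**Step 1: removing acceptance feedback.** Modify the environment so that $z$ is drawn with $v=0$ for every high-level guess. The two processes can be coupled to agree until the first accepted high-level guess has been chosen. The probability in question is therefore unchanged, and we work with the modified process.

In this process, the phases of unseen high-level contexts are uniform and independent of the history. So guesses of level $\infty$ are almost surely rejected.

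**Step 2: most rounds have a twin.** Call $t,t'\in[n]$ *twins* if they are $R$-exchangeable and $|y_t-y_{t'}|\ge1/R$.

Given $\theta$ and the contexts, the $y_t$ are independent of each other and of the delays, and their densities are at most $3/2$. The points within distance $1/R$ of a given point of $\mathbb T$ have measure at most $1/(3R)$. So each round that is exchangeable with $t$ fails to be its twin with probability at most $1/(2R)$, independently given $y_t$. A round with $R<t\le n-R$ thus has no twin with conditional probability at most $\iota(R)$.

Let $E$ be the event that both of the following hold.

- For every $j\ge J$, at most $m_j/2$ rounds have a level-$j$ context and no twin.
- No high-level context occurs twice.

The expected count in the first condition is at most $2^{-j}(n\iota(R)+2R)$. By Markov's inequality and a union bound, $P(E^c)$ is at most the sum of the first two terms of (3).

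**Step 3: the posterior.** Let $O$ consist of $x_1,\dots,x_n$ and the *unordered* set of packets $(s_t,y_t,z_t)$ for $t\le n$. It includes the packets that arrive after round $n$. The packets are almost surely distinct.

Decision $\pi_t$ depends only on the earlier contexts and on the packets that arrived before round $t$. Hence $O$ determines $\pi_1,\dots,\pi_n$. Given $O$, the joint posterior of $\theta$ and of the assignment of packets to rounds is proportional to the prior times
$$\prod_{t\le n}p(s_t-t)\,\varphi(y_t\mid\theta(x_t))\,b_t(z_t).\tag{4}$$
Here $b_t(\cdot)\in[1/4,3/4]$ is the mass function of $z_t$. By Step 1, it depends only on $\pi_t$ and on the phases at levels below $J$.

Fix one of the $n$ rounds. Condition on a value of $O$ for which no high-level context repeats, and for which that round's decision is a guess $a:S\to\mathbb T$ of finite level $j\ge J$. Write $m=m_j$. The guess is now fixed, so we may choose further conditioning in terms of it.

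Fix an offset $k$ with $1\le|k|\le R$ and a parity $i\in\{0,1\}$. Let
$$T=\{t\in[n]:\ x_t\in S,\ \lfloor t/|k|\rfloor\equiv i\bmod 2\}.$$
Pair each $t\in T$ with $t+k$, provided $t+k\in[n]$. The parity changes, so $t+k\notin T$ and the pairs are disjoint. Condition further on:

- all phases other than $\theta(x_t)$ for $t\in T$;
- the packet of every unpaired round;
- the unordered two packets of every pair.

Then (4) factorizes, and the phases $\theta(x_t)$, $t\in T$, are conditionally independent.

By (2), the conditional mean of $\theta(x_t)$ is $y_t/4$ if $t$ is unpaired. If $t$ is paired, it is $(\lambda y+(1-\lambda)y')/4$. Here $y,y'$ are the two readings, and $\lambda,1-\lambda$ are the posterior probabilities of the two assignments. In both cases the modulus is at most $1/4$.

Whether a pair consists of twins is determined by the conditioning, because a feasible exchange replaces $\rho$ by $1/\rho$. For twins, the posterior odds lie in $[1/(27R),\,27R]$. Indeed, the delays contribute a factor of at most $R$, the two bits at most $9$, and the partner's reading at most $3$. Thus $\lambda(1-\lambda)\ge1/(108R)$, and
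$$\frac{|\lambda y+(1-\lambda)y'|}4=\frac{\sqrt{1-\lambda(1-\lambda)|y-y'|^2}}4\le\frac14-\frac1{864R^3}.\tag{5}$$

**Step 4: the score is too small.** By Hoeffding's inequality, the part of the score indexed by $T$ exceeds its conditional mean by $m^{2/3}$ with probability at most $e^{-2^{J-1}}$. The same bound holds for the part indexed by the contexts of $S$ that never occur, which has mean zero given $O$.

Across all rounds, offsets and parities, there are at most $5Rn$ such deviation events. Suppose that none of them occurs and that $E$ holds.

Let $U$ count the contexts of $S$ that never occur. Let $K_k$ count the rounds $t$ with $x_t\in S$ for which $t+k$ is a twin. On $E$, we have $U+\sum_kK_k\ge m/2$. So some offset $k$ has $U+K_k\ge m/(4R)$. For this offset,
$$\begin{aligned}
\mathrm{score}(a)&\le\frac m4-\frac{U+K_k}{864R^3}+3m^{2/3}&&(6)\\
&\le\frac m4-\frac m{3456R^4}+3m^{2/3}\\
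&<\frac m4-m^{2/3}.&&(7)
\end{aligned}$$
Above,

- (6) adds the bounds for the two parities and for the unseen contexts, using (5);
- (7) holds because $m^{1/3}=2^j\ge2^{14}R^4>4\cdot3456R^4$.

Every high-level guess is therefore rejected. □

### A.4 Completing the proof

For $J\ge14$, put $R_J=\lfloor2^{(J-14)/4}\rfloor$. We choose horizons $n_J$ below. Let $q_J(\theta)$ be the probability, under model $\theta$, that a guess of level at least $J$ is accepted by round $n_J$. If none is accepted, every round costs at least $\alpha_{J-1}/4$. Hence
$$\mathrm{Reg}^D_{\theta,A}(n)\ge(1-q_J(\theta))\,\frac{n\,c_J16^{-J}}4\qquad\text{for }n\le n_J.\tag{8}$$
If the bounds (3), with $R=R_J$ and $n=n_J$, are summable along a sequence of levels, then $q_J(\theta)\to0$ along that sequence for almost every $\theta$.

**Part (a).** Let $\mathcal F^\star$ be the class with $c_j=2^{-j}$. By Lemma A.2, there is $\kappa>0$ such that $\iota(R_J)\le\exp(-\kappa2^{J(1-\beta)/8})$ for large $J$. Take
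$$n_J=\big\lfloor\exp(\kappa2^{J(1-\beta)/8})\big\rfloor.$$
Then $n_J\,\iota(R_J)\le1$ and $\ln n_J=o(2^J)$, so (3) is summable over $J$.

For $n_{J-1}<n\le n_J$, we have $32^J=O((\ln n)^{40/(1-\beta)})$. Now (8) proves the claim for almost every $\theta$. The bound (3) is uniform over algorithms, so averaging (8) over $\theta$ proves the claim for a known horizon.

**Part (b).** Here $\iota(R_J)\to u(D)=0$. Put
$$H_J=\min\{J,\ \iota(R_J)^{-1/2}\},\qquad n_J=\lceil16^JH_J\rceil.$$
Then $H_J\to\infty$ and (3) tends to zero. Neither quantity depends on $(c_j)$ or on the algorithm.

Choose $J_1<J_2<\cdots$ along which (3) is summable and $H_{J_i}\ge4^i$. Then choose $(c_j)$ with $c_{J_i}\ge2^{-i-1}$. By (8), for almost every $\theta$, the regret at time $n_{J_i}$ is at least $(1-o(1))2^i/8$. □

## B Proof of Proposition 4.5

Let $A$ be the undelayed algorithm, extended arbitrarily to impossible histories. Put
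$$m=\Big\lfloor\frac{\ln n}{8\ln(3/p(0))}\Big\rfloor,\qquad M=\lceil n^{1/4}\rceil.$$
If $m=0$, then $n\le3n^{7/8}/p(0)$ and the claim is trivial.

**Finding candidates.** Run $M$ fresh copies of $A$ in turn, each for $m$ rounds. In each round, give the copy the observation and a uniformly chosen reward arriving in that round, or $0$ if there is none. From each run, keep a uniformly chosen decision as a candidate.

Let $W_t$ count the arrivals in round $t$ that come from earlier runs. Call a run *light* if $\sum_tW_t\le2m$ over its rounds. At least half of the runs are light, and lightness is determined by the delays of earlier runs.

Condition on the earlier runs. In a light run, the probability that all $m$ delays are zero and all $m$ choices are correct is
$$p(0)^m\prod_t(1+W_t)^{-1}\ge(p(0)/3)^m\ge n^{-1/8},$$
by the AM-GM inequality. Given this event, the run has its undelayed law. By Markov's inequality, its candidate then has gap at most $2B/m$ with probability at least $1/2$. So such a candidate exists except with probability $\exp(-n^{1/8}/4)$.

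**Comparing candidates.** For $L=\lceil n^{3/4}\rceil$ rounds, play a uniformly random candidate $I_t\in[M]$. Let $Y_t$ be the sum of the rewards arriving in round $t$, and put
$$X_{t,i}=\big(M\mathbf 1\{I_t=i\}-1\big)Y_t/p(0).$$

Rewards from earlier rounds are independent of $I_t$. Given the past, $X_{t,i}$ therefore has mean $\mu_i-\bar\mu$, where $\mu_i$ is the mean reward of candidate $i$ and $\bar\mu$ is the average of these means.

The number of arrivals from earlier rounds is a sum of independent Bernoulli variables with total mean at most $1$. Hence $\mathbb EX_{t,i}^2\le5M/p(0)^2$. By orthogonality of martingale differences, the largest error among the $M$ sample averages has expectation at most
$$\frac{M\sqrt{5/L}}{p(0)}=O\Big(\frac{n^{-1/8}}{p(0)}\Big).$$

Commit to the candidate with the largest average. The total regret is at most $2Bn/m+O(n^{7/8}/p(0))$. □

## C Proof of Theorem 5.1

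Write $u=u(D)$. The bound $\mathrm{Price}(D)\le1/u$ follows from Theorem 4.3, and is trivial if $u=0$. It remains to prove the lower bound for $\mathcal L_{\eta,\delta}$.

**Without delays.** Play a uniformly random decision until a reward $1$ occurs in a context $b\in\{1,2\}$. Then play $b$ forever. The first phase lasts $1/(\eta\delta)$ rounds in expectation, so
$$0<V_0(\mathcal L_{\eta,\delta})\le B_\eta:=\frac{1-2\eta}{2\eta}.$$
Positivity comes from the first round.

**Parameters.** Fix $\gamma\in(0,1/2)$ and $H>0$. In a two-sided delay sequence, consider the event that $d_0\le R$ and that round $0$ overlaps a round $t'$ with $|t'|\le R$ and $d_{t'}\le R$. As $R\to\infty$, these events increase to the event that round $0$ is not isolated. Choose $R$ so that the probability is at least $1-u-\gamma$. Put
$$\ell=\lceil3R/\gamma\rceil,\qquad\eta=\gamma/3,\qquad u'=u+3\gamma.$$
We let $\delta\to0$ with these quantities fixed, and use the horizon $n=\lfloor H/\delta\rfloor$. All estimates below are uniform over algorithms and over $t\le n$.

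**Removing the effect of decisions.** Let $Q_b$ be model $\theta^b$, changed so that context $0$ pays $\mathrm{Bernoulli}(\eta)$ under both decisions. Let $Q_0$ be the same model with $\delta=0$.

Even with labelled feedback, the divergence of $\theta^b$ from $Q_b$ over $n$ rounds is at most $n\delta^2/(\eta(1-\eta))=O(\delta)$. By Pinsker's inequality, replacing $\theta^b$ with $Q_b$ changes every probability by $o(1)$. Under $Q_0,Q_1,Q_2$, the feedback does not depend on the decisions.

**Block records.** Split time into blocks of $\ell$ rounds. Call a round *late* if its reward arrives after its block ends. The *record* of a block consists of:

- its sequence of contexts;
- its late rounds, together with their rewards;
- the multiset of pairs (arrival time, reward) of its other rounds.

With time measured from the start of each block, the records under $Q_b$ are i.i.d. They have a law $\nu_b$ on a finite set that does not depend on $\delta$. Given the records, the late arrival times have the same law under all three models. So $\pi_t$ is a randomized function of the first $N=\lceil t/\ell\rceil$ records, and this function does not depend on the model.

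**Few records rule out $Q_0$.** Let $\mathcal S$ be the support of $\nu_0$. Call a round *covered* if it is not late and it overlaps a non-late round of its block that has context $0$ and reward $0$. This event is independent of the round's own context and reward.

Apart from $3R$ positions near the ends of the block, a round is non-late and overlaps a non-late round of the block with probability at least $1-u-\gamma$. The first such partner fails to have context $0$ and reward $0$ with probability at most $3\eta=\gamma$. The expected number of uncovered rounds is therefore at most $3R+\ell(u+2\gamma)\le\ell u'$.

Under $Q_b$, a block with no success in context $b$ has its record in $\mathcal S$. Suppose that a block has exactly one such success, in a covered round. Exchange the (arrival time, reward) pairs of that round and its partner. The record is unchanged, both delays remain nonnegative, and the success now belongs to context $0$. By full support, the new configuration has positive probability under $Q_0$. So this record is also in $\mathcal S$.

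Two or more such successes have probability $O(\delta^2)$. Hence
$$\nu_b(\mathcal S^c)\le\eta\delta\,\ell u'+O(\delta^2).\tag{9}$$

**The remaining records are uninformative.** Each atom of $\nu_b(\cdot\mid\mathcal S)$ differs by $O(\delta)$ from the corresponding atom of $\nu_0$, which is positive and independent of $\delta$. Therefore
$$D_{\rm KL}\big(\nu_b(\cdot\mid\mathcal S)\,\|\,\nu_0\big)\le\chi^2\big(\nu_b(\cdot\mid\mathcal S)\,\|\,\nu_0\big)=O(\delta^2).$$
Since $N=O(1/\delta)$, the $N$-fold products of these two laws are within $o(1)$ in total variation. Combining this with (9), for $b=1,2$,
$$Q_b(\pi_t\ne b)\ \ge\ \nu_b(\mathcal S)^N\,Q_0(\pi_t\ne b)-o(1)\ \ge\ e^{-u'\eta\delta t}\,Q_0(\pi_t\ne b)-o(1).$$

**Summing the regret.** We have $Q_0(\pi_t\ne1)+Q_0(\pi_t\ne2)=1$. Averaging the regret over the two models gives
$$V_D(\mathcal L_{\eta,\delta})\ge\frac{(1-2\eta)\delta}2\sum_{t\le n}\big(e^{-u'\eta\delta t}-o(1)\big)=B_\eta\,\frac{1-e^{-u'\eta H}}{u'}-o(1).$$
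Since $V_0(\mathcal L_{\eta,\delta})\le B_\eta$, the supremum in the theorem is at least $(1-e^{-u'\eta H})/(u+3\gamma)$. Let $H\to\infty$ and then $\gamma\to0$. □
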